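\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{Conditional Central Limit Theorem for the Hadamard Transform of an Arbitrary Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apply the iterated Hadamard transform to i.i.d.\ copies of a random vector, and consider the law of one output given the outputs before it. We prove that along almost every polarization path this law, suitably centred, converges weakly in probability to a possibly degenerate Gaussian law. Nothing is assumed about the input distribution: it need not have moments, a density or finite entropy. If the input has a density, the Cauchy density for instance, the limit is nondegenerate and the convergence holds in total variation. We determine the paths along which this happens for every density. They are exactly those with $\sum_n(2^{-j_n}+2^{-(n-j_n)})<\infty$, where $j_n$ is the number of ones among the first $n$ digits. For an input with finite differential entropy, we show that the entropy martingale converges in $L^1$ to the entropy of the Gaussian limit if and only if the integer part of the input has finite entropy. For a scalar discrete--continuous mixture whose integer part has finite entropy, the proportion of paths with a nondegenerate limit is the R\'enyi information dimension.
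\end{abstract}

\section{Introduction}

\subsection{Central Limit Theorem and its Hypotheses}

Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $X$. The sums $N^{-1/2}(\xi_1+\dots+\xi_N)$ have a Gaussian limit after centring if and only if $\E X^2<\infty$. Stronger modes of convergence need some regularity as well. If $X$ also has a density, the convergence holds in total variation (Prokhorov \cite{Pro}). If $X$ also has finite differential entropy, it holds in relative entropy (Barron \cite{Bar}).

When the variance is infinite, another normalization may lead to a stable law. For many distributions no normalization leads to any nondegenerate limit. In this paper we show that these obstructions disappear when a normalized signed sum is conditioned on a suitable family of other signed sums.

\subsection{Conditional Central Limit Theorem}

A conditional central limit theorem (CCLT) states that the law of a sum, given some related data, is nearly Gaussian for most values of the data. Rubshtein \cite{Rub} proved such a theorem for stationary sequences of pairs. Reeves \cite{Ree} gave quantitative versions for Gaussian random projections.

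Ma, Yao, Yuan and Zhang \cite{MYYZ} proved a CCLT in relative entropy by extending the entropy jump estimate of Carlen and Soffer \cite{CS}. For normalized sums of i.i.d.\ pairs, Ye, Yao, Yuan and Wang \cite{YYYW} replaced their Fisher information hypothesis by a finite entropy condition. These entropic results are set in the finite variance framework. El Fartass, Gavalakis and Kontoyiannis \cite{EGK} recently obtained a stability theorem for the entropy power inequality that needs no moments. An argument based on entropy jumps, however, still needs the entropies to be finite.

\subsection{Hadamard Compression}\label{sec:had}

Polarization was introduced by Ar\i kan \cite{Ari09} for finite alphabets. Over the reals, Pilanci \cite{Pil} proposed compressing a signal by keeping the Hadamard coefficients of high conditional entropy. Several features of this transform are now known.
\begin{itemize}
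\item For integer inputs with finite support, almost all conditional entropies vanish \cite{HAT}.
\item For discrete--continuous mixtures, the information dimension polarizes \cite{HA}. Under moment and regularity conditions, so does the error probability of prediction \cite{Yuan}.
\item The entropy martingale of a continuous input may fail to be uniformly integrable \cite{Ari21}. Sriramu, Gavalakis, Kontoyiannis and Wagner \cite{SGKW} show that it does fail on connected compact abelian groups, where they prove polarization. They describe the continuous case in general as poorly understood.
\end{itemize}

We now fix the notation. Let $\lambda\in(0,1)$ and $\kappa=\sqrt{1-\lambda^2}$; the usual Hadamard transform has $\lambda=1/\sqrt2$. Put
\[
x\circ_0x'=\lambda x+\kappa x',\qquad x\circ_1x'=\kappa x-\lambda x'.
\]
The transform of length $1$ is the identity. If $\eta,\eta'$ are the transforms of two blocks of length $N=2^n$, the transform of the joined block has entries $\eta_l\circ_0\eta_l'$ and $\eta_l\circ_1\eta_l'$ at positions $2l-1$ and $2l$. This map is orthogonal.

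A \emph{source} is a pair $(X,Y)$, where $X$ takes values in $\R^d$ and the side information $Y$, which may be trivial, takes values in a standard Borel space. A \emph{path} is an element $\omega$ of $\Omega=\{0,1\}^{\mathbb N}$, and $\P_\Omega$ is the fair coin measure. Put $(X_0,Y_0)=(X,Y)$. With a prime denoting an independent copy, define
\begin{equation}\label{eq:rec}
X_{n+1}=X_n\circ_{\omega_{n+1}}X_n',\qquad
Y_{n+1}=\begin{cases}(Y_n,Y_n'),&\omega_{n+1}=0,\\ (Y_n,Y_n',X_n\circ_0X_n'),&\omega_{n+1}=1.\end{cases}
\end{equation}
We realize these variables on one sequence $(\xi_i,\zeta_i)$ of independent copies of $(X,Y)$. The pair $(X_n,Y_n)$ uses the first $N$ terms and its copy uses the next $N$. Let $\eta$ be the transform of $\xi_{1:N}$, and let $k=k(n,\omega)=1+\sum_{l\le n}\omega_l2^{n-l}$. By induction, $X_n=\eta_k$, and $Y_n$ carries the same information as $(\eta_{1:k-1},\zeta_{1:N})$.

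The closest earlier result is in \cite[Section 6]{MYYZ}. It concerns a scalar $X$ that is the sum of a nondegenerate Gaussian variable and an independent variable with finite fourth moment. For such $X$ and almost every path, the law of $X_n$ given $Y_n$ becomes Gaussian, with a variance that depends only on the path. This raises two questions. Which inputs have Gaussian limits, and along which paths?

\section{Paper Structure and Main Results}

In Section \ref{sec:main} we prove the Main Theorem (Theorem \ref{thm:main}). Its first part says that every source has a Gaussian limit, possibly degenerate, along almost every path. The normalization is always that of \eqref{eq:rec}, and the limit covariance is always finite. For a standard Cauchy input and $\lambda=1/\sqrt2$, each output is a Cauchy variable of scale $\sqrt N$. Given the earlier outputs, a typical output is nevertheless nearly Gaussian, with variance of order one.

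The other two parts identify the good paths. Write $j_n=\omega_1+\dots+\omega_n$ and $\bar\omega=(1-\omega_n)_n$, and put
\begin{equation}\label{eq:B}
B(\omega)=\sum_{n\ge1}2^{-j_n}.
\end{equation}
The prediction errors can be made tight for every source if and only if $B(\omega)<\infty$. The CCLT holds in total variation for every source with a density if and only if $B(\omega)+B(\bar\omega)<\infty$. This condition is very mild. It holds as soon as each digit occurs at least $(1+\varepsilon)\log_2n$ times among the first $n$, for all large $n$. The ordinary normalized sum corresponds to the zero path, for which $B=\infty$.

The proof uses no entropy. In the Key Lemma (Lemma \ref{lem:key}) we regard the earlier outputs as parity checks of a code over $\R$, and the large inputs as errors. When $B(\omega)<\infty$, the effect of these errors on $X_n$ can be corrected outside an event whose probability decays faster than any power of $N$. This restores, up to summable errors, the monotonicity of the conditional variance found in \cite{MYYZ}. Gaussianity then comes from a regression argument. A dual combinatorial argument supplies the smoothness needed for total variation.

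In Section \ref{sec:ent} we return to entropy. For an input with finite differential entropy, Theorem \ref{thm:ent} gives the exact condition for the entropy martingale to converge in $L^1$ to the Gaussian entropy.

Section \ref{sec:comp} concerns Hadamard compression. For any input with a density, all but $o(N)$ outputs on average are exactly a function of the earlier outputs plus an independent Gaussian innovation. We also bound the proportion of nondegenerate limits for scalar inputs without a density.

We give no rate of convergence, and we do not determine that proportion for singular continuous inputs. All statements condition on the true earlier outputs, so error propagation in a decoder is not addressed.

\section{Main Theorem and Key Lemma}\label{sec:main}

\subsection{Statement of Main Theorem}

We write $\gamma_V$ for the centred Gaussian law with covariance $V\succeq0$, and $\TV$ for the largest difference between the probabilities of an event. The symbols $\P$ and $\E$ refer to the inputs, with the path held fixed. A source \emph{has a density} if the law of $X$ given $Y$ is almost surely absolutely continuous.

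Given functions $m_n=m_n(Y_n)$, let $\mu_n$ be the conditional law of $X_n-m_n$ given $Y_n$. We say that \emph{the CCLT holds along $\omega$} if, for some choice of the $m_n$ and some deterministic matrix $V=V(\omega)\succeq0$,
\begin{equation}\label{eq:weak}
\E\Big|\int f\,d\mu_n-\int f\,d\gamma_V\Big|\to0\quad\text{for every bounded continuous }f.
\end{equation}
We say that it holds \emph{in total variation} if
\begin{equation}\label{eq:tv}
\E\,\TV(\mu_n,\gamma_V)\to0 .
\end{equation}
The matrix $V$ is unique and measurable in $\omega$, since \eqref{eq:weak} gives
\begin{equation}\label{eq:V}
e^{-u^TVu/2}=\lim_{n\to\infty}\E\big|\E[e^{iu\cdot X_n}\mid Y_n]\big|,\qquad u\in\R^d.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $d\ge1$ and $\lambda\in(0,1)$.
\begin{enumerate}
\item For every source, the CCLT holds along $\P_\Omega$-almost every path.
\item A path satisfies $B(\omega)<\infty$ if and only if, for every source, there are functions $m_n$ such that the sequence $X_n-m_n(Y_n)$ is tight.
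\item A path satisfies $B(\omega)+B(\bar\omega)<\infty$ if and only if the CCLT holds along it in total variation for every source with a density. In that case $V(\omega)$ is positive definite for every such source.
\end{enumerate}
\end{theorem}

Both sums are almost surely finite, because $\E_\Omega B=\sum_{n\ge1}(3/4)^n=3$. The terms in \eqref{eq:B} are nonincreasing, so
\begin{equation}\label{eq:growth}
B(\omega)<\infty\quad\Longrightarrow\quad 2^{j_n}/n\to\infty .
\end{equation}

\subsection{Key Lemma and its Proof}

Put $\Lambda=1/\min(\lambda,\kappa)$, so that $\lambda+\kappa\le\sqrt2\le\Lambda$. The Key Lemma provides a substitute for the innovation $X_n-\E[X_n\mid Y_n]$, which need not exist.

\begin{lemma}[Key Lemma]\label{lem:key}
Fix a source and a number $b>0$. There are functions $m_n=m_n(Y_n)$ and $e_n=e_n(X_n,Y_n)$, depending on the path only through $\omega_1,\dots,\omega_n$, and a constant $C$, such that
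\[
\E[e_n\mid Y_n]=0,\qquad |e_n|\le C\Lambda^n .
\]
Moreover, the following hold whenever $B(\omega)\le b$.
\begin{enumerate}
\item $\P(X_n\ne m_n+e_n)\le\delta_n:=2\cdot2^{-2^{j_n}}$. In particular, $K^n\delta_n\to0$ for every $K$.
\item The matrices $V_n=\E e_ne_n^T$ converge to a finite limit $V$.
\item With $\tau_n=e_n\circ_{\omega_{n+1}}e_n'$, we have $\|e_{n+1}-\tau_n\|_2\to0$.
\item The sequence $|e_n|^2$ is uniformly integrable.
\end{enumerate}
\end{lemma}

We first describe the linear algebra of \eqref{eq:rec}. Unfolding the recursion gives $X_n=\ell_n\xi$ and $Y_n=(L_n\xi,\zeta_{1:N})$. Here $\xi=\xi_{1:N}$, and $\ell_n$ and the rows of $L_n$ are orthonormal vectors of $\R^N$.

Define families $\cA_n,\cD_n$ of subsets of $[N]=\{1,\dots,N\}$, starting from $\cA_0=\cD_0=\{\{1\}\}$. View $[2N]$ as two copies of $[N]$. If $\omega_{n+1}=0$, then
\begin{itemize}
\item a member of $\cA_{n+1}$ is a member of $\cA_n$ placed in either copy;
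\item a member of $\cD_{n+1}$ is the union of a member of $\cD_n$ in the first copy and a member of $\cD_n$ in the second.
\end{itemize}
If $\omega_{n+1}=1$, the two rules are exchanged. These families are the minimal cuts and paths of a series--parallel network, as in Moore and Shannon \cite{MS}.

\begin{lemma}\label{lem:comb}
For every path and every $n$, the following hold.
\begin{enumerate}
\item For $S\subset[N]$, either $S$ contains a member of $\cA_n$, or $[N]\setminus S$ contains a member of $\cD_n$.
\item For $D\in\cD_n$ there are numbers $a_i$ with $\sum_{i\in D}|a_i|\le\Lambda^n$ such that $\ell_nx-\sum_{i\in D}a_ix_i$ is a linear function of $L_nx$.
\item For $A\in\cA_n$ there is $w\in\R^N$, supported on $A$, with $L_nw=0$, $\ell_nw=1$ and $|w|\le\Lambda^n$.
\item Every member of $\cA_n$ has $2^{j_n}$ elements, and $\log_2|\cA_n|\le B(\omega)2^{j_n}$. The family $\cD_n$ is the family $\cA_n$ of the path $\bar\omega$.
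\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app}.

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Step 1: correcting the large inputs.} Choose $R>0$ with $\varepsilon:=\P(|X|>R)\le4^{-b-2}$, and put $T_n=2R\Lambda^n$. Let $S=\{i\le N:|\xi_i|>R\}$. Call $S$ \emph{light} if $|S\cap A|<|A|/2$ for every $A\in\cA_n$. If $B(\omega)\le b$, Lemma \ref{lem:comb}(4) and a union bound give
\[
\P(S\text{ is not light})\le|\cA_n|\,(2\sqrt\varepsilon)^{2^{j_n}}\le2^{-2^{j_n}} .
\]

Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $Y_n$. Define $\tilde S$ and $\tilde X_n$ from $\tilde\xi$ in the same way. Then $L_n\tilde\xi=L_n\xi$ almost surely. If $S$ and $\tilde S$ are both light, their union contains no member of $\cA_n$, so it is disjoint from some $D\in\cD_n$. By Lemma \ref{lem:comb}(2),
\[
|X_n-\tilde X_n|=\Big|\sum_{i\in D}a_i(\xi_i-\tilde\xi_i)\Big|\le T_n .
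\]
Hence $\P(|X_n-\tilde X_n|>T_n)\le\delta_n$ whenever $B(\omega)\le b$.

For any path, we can realize $\tilde X_n$ as a function of $Y_n$ and an independent uniform variable. By Fubini's theorem, some fixed value of that variable gives a function $c_n=c_n(Y_n)$ with
\[
\P(|X_n-c_n|>T_n)\le\P(|X_n-\tilde X_n|>T_n).
\]
Define
\[
Z_n=(X_n-c_n)\mathbf 1_{\{|X_n-c_n|\le T_n\}},\quad e_n=Z_n-\E[Z_n\mid Y_n],\quad m_n=c_n+\E[Z_n\mid Y_n].
\]
These functions depend only on the first $n$ digits, and $|e_n|\le2T_n$. From now on assume $B(\omega)\le b$. Assertion 1 follows from the bounds above and \eqref{eq:growth}.

\emph{Step 2: an approximate recursion.} Write $\Pi_nZ=Z-\E[Z\mid Y_n]$. This is an orthogonal projection in $L^2$. The vector $e_{n+1}-\tau_n$ is bounded by $4T_{n+1}$. Outside an event of probability at most $3\delta_n$, it equals $m_n\circ_{\omega_{n+1}}m_n'-m_{n+1}$, which is a function of $Y_{n+1}$. Set that function to zero where its norm exceeds $4T_{n+1}$, subtract it, and apply $\Pi_{n+1}$. We obtain
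\begin{equation}\label{eq:approx}
\|e_{n+1}-\Pi_{n+1}\tau_n\|_2\le r_n:=8T_{n+1}\sqrt{3\delta_n},\qquad\sum_nr_n<\infty .
\end{equation}
Since $\E\tau_n\tau_n^T=V_n$, this gives
\[
\|u\cdot e_{n+1}\|_2\le\|u\cdot e_n\|_2+|u|r_n\qquad\text{for every }u\in\R^d.
\]
Thus $u^TV_nu$ converges for every $u$, which proves assertion 2. It follows from \eqref{eq:approx} that
\[
\|\E[\tau_n\mid Y_{n+1}]\|_2^2=\|e_n\|_2^2-\|\Pi_{n+1}\tau_n\|_2^2\to0,
\]
and this proves assertion 3.

\emph{Step 3: uniform integrability.} For $n\ge l$, define $\Sigma_{l,l}=e_l$ and $\Sigma_{l,n+1}=\Sigma_{l,n}\circ_{\omega_{n+1}}\Sigma_{l,n}'$. Then $\Sigma_{l,n}$ is a linear combination of independent copies of $e_l$, and its squared coefficients sum to one. The difference $\Delta_n=e_n-\Pi_n\Sigma_{l,n}$ is centred, vanishes for $n=l$, and satisfies
\[
\Delta_{n+1}=\Pi_{n+1}(\Delta_n\circ_{\omega_{n+1}}\Delta_n')+(e_{n+1}-\Pi_{n+1}\tau_n).
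\]
Therefore $\|\Delta_{n+1}\|_2\le\|\Delta_n\|_2+r_n$, and
\begin{equation}\label{eq:Sigma}
\|e_n-\Pi_n\Sigma_{l,n}\|_2\le\sum_{i\ge l}r_i\qquad(n\ge l).
\end{equation}
For fixed $l$, the vector $e_l$ is bounded and centred, so $\Pi_n\Sigma_{l,n}$ is bounded in $L^4$ uniformly in $n$. The right side of \eqref{eq:Sigma} tends to zero as $l\to\infty$. This proves assertion 4.
\end{proof}

\subsection{Gaussian Limits at Special Times}

In this subsection $B(\omega)\le b$, and $m_n,e_n,V$ are those of the Key Lemma. Call a sequence of times $n\to\infty$ \emph{Gaussian} if, along it,
\begin{equation}\label{eq:cf}
\Gamma_n(u):=\E\big|\E[e^{iu\cdot e_n}\mid Y_n]-e^{-u^TV_nu/2}\big|\to0\qquad\text{for all }u\in\R^d .
\end{equation}
In \eqref{eq:cf} we may replace $e_n$ by $X_n-m_n$ and $V_n$ by $V$. Fourier inversion and Scheff\'e's lemma then show that, along a Gaussian sequence,
\begin{equation}\label{eq:smooth}
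\E\,\TV(\mu_n*\gamma_{tI},\gamma_{V+tI})\to0\qquad\text{for every }t>0 .
\end{equation}
Letting $t\to0$ gives \eqref{eq:weak} along the sequence, first for Lipschitz $f$ and then by approximation for all bounded continuous $f$.

\begin{lemma}\label{lem:zeros}
A sequence of times is Gaussian if the number of consecutive zeros at the end of $\omega_1\cdots\omega_n$ tends to infinity along it.
\end{lemma}

\begin{proof}
Choose $l=l(n)$ with $l\to\infty$, $n-l\to\infty$ and $\omega_{l+1}=\dots=\omega_n=0$. Write $\Sigma_{l,n}=\sum_ia_ie_l^{(i)}$. We have $\sum a_i^2=1$ and $\max|a_i|\to0$. Given $Y_n$, the summands are independent and centred. So \eqref{eq:Sigma} gives $\|e_n-\Sigma_{l,n}\|_2\to0$.

The conditional covariance of $\Sigma_{l,n}$ is an average, with weights $a_i^2$, of independent copies of $\E[e_le_l^T\mid Y_l]$. By uniform integrability and the weak law of large numbers, it tends to $V$ in $L^1$. The conditional Lindeberg sum at level $\varepsilon$ has expectation at most
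\[
\E\big[|e_l|^2;\ |e_l|>\varepsilon/\max|a_i|\big],
\]
which tends to zero. The Lindeberg--Feller theorem gives \eqref{eq:cf}.
\end{proof}

The next lemma is an approximate, conditional version of the characterization of the normal law by constant regression \cite{Luk,KLR}.

\begin{lemma}\label{lem:ones}
A sequence of times is Gaussian if, along it, $\omega_{n+1}=1$ and the next digit one occurs within a bounded distance of $n+1$.
\end{lemma}

\begin{proof}
Fix $u$, and put $v=u^TVu$, $a=u\cdot e_n$ and $\sigma_n^2=\E[a^2\mid Y_n]$. When $\omega_{n+1}=1$, put $s=\lambda a+\kappa a'$ and $\tau=\kappa a-\lambda a'$. The Key Lemma gives two facts.
\begin{itemize}
\item[(i)] $\|\tau-u\cdot e_{n+1}\|_2\to0$. In particular, $\|\E[\tau\mid Y_{n+1}]\|_2\to0$.
\item[(ii)] Outside an event of probability at most $2\delta_n$, the variable $s$ equals a function $\hat s$ of $Y_{n+1}$. We may take $\hat s$, like $s$ and $\tau$, to be $O(\Lambda^n)$.
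\end{itemize}
By (ii), replacing $s$ by $\hat s$ changes each conditional expectation below by $o(1)$ in $L^1$.

\emph{Step 1: the conditional variance concentrates.} If $\omega_{n+1}=1$, then
\[
\lambda\kappa(\sigma_n^2-\sigma_n'^2)=\E[s\tau\mid Y_n,Y_n'] .
\]
By (i), (ii) and the Cauchy--Schwarz inequality, the right side tends to zero in $L^1$. Averaging over $Y_n'$ shows that $\E|\sigma_n^2-v|\to0$ along all times with $\omega_{n+1}=1$.

If $\omega_{n+1}=0$, then $\sigma_{n+1}^2=\lambda^2\sigma_n^2+\kappa^2\sigma_n'^2+o(1)$ in $L^1$. Averaging over $Y_n'$ now gives
\[
\lambda^2\,\E|\sigma_n^2-v|\le\E|\sigma_{n+1}^2-v|+o(1).
\]
So concentration passes backwards through any bounded run of zeros. Along the sequence in the lemma we therefore have $\sigma_{n+1}^2\to v$ in $L^1$. By (i), $\E[\tau^2\mid Y_{n+1}]\to v$ in $L^1$.

\emph{Step 2: a differential equation.} Define
\[
F_1(t)=\E[\tau e^{its}\mid Y_n,Y_n'],\qquad F_2(t)=\E[(\tau^2-v)e^{its}\mid Y_n,Y_n'].
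\]
Replace $s$ by $\hat s$ and condition first on $Y_{n+1}$. The resulting bounds do not depend on $t$, and they show that
\[
\theta_n:=\sup_t\big(|F_1(t)|+|F_2(t)|\big)\to0\quad\text{in }L^1 .
\]

Fix values of $Y_n,Y_n'$. Let $\phi$ and $\psi$ be the conditional characteristic functions of $a$ and $a'$, and let $\Phi(t)=\phi(\lambda t)\psi(\kappa t)$. Let $[0,t_*]$ be the largest subinterval of $[0,1/\lambda]$ starting at $0$ on which $|\Phi|\ge\frac12e^{-v/(2\lambda^2)}$. With a dot denoting a derivative, define on this interval
\[
\alpha(t)=\frac{\dot\phi(\lambda t)}{\lambda\phi(\lambda t)},\qquad\beta(t)=\frac{\dot\psi(\kappa t)}{\kappa\psi(\kappa t)} .
\]
Both functions vanish at $0$, because $a$ and $a'$ are conditionally centred. Their conditional independence gives
\[
F_1=-i\lambda\kappa(\alpha-\beta)\Phi,\qquad
F_2=-\big(\kappa^2\dot\alpha+\lambda^2\dot\beta+\lambda^2\kappa^2(\alpha-\beta)^2+v\big)\Phi .
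\]

Suppose $\theta_n\le1$. On $[0,t_*]$ we get
\[
\alpha-\beta=O(\theta_n),\qquad \kappa^2\alpha+\lambda^2\beta=-vt+O(\theta_n),
\]
with constants depending only on $v$ and $\lambda$. So $\alpha$ and $\beta$ both equal $-vt+O(\theta_n)$. Integrating once more,
\[
\phi(\lambda t)=e^{-v\lambda^2t^2/2+O(\theta_n)},\qquad\Phi(t)=e^{-vt^2/2+O(\theta_n)} .
\]
When $\theta_n$ is small, the second formula forces $t_*=1/\lambda$. The first then gives $\phi(1)=e^{-v/2+O(\theta_n)}$, which proves \eqref{eq:cf}.
\end{proof}

\subsection{Smoothness of the Conditional Laws}

For $z\in\R^d$, let $\Theta_n(z)$ be the total variation distance between the laws of $(X_n+z,Y_n)$ and $(X_n,Y_n)$. It equals the expected distance between $\mu_n$ and its translate by $z$. Hence
\begin{equation}\label{eq:Theta}
\E\,\TV(\mu_n,\mu_n*\gamma_{tI})\le\int\Theta_n\,d\gamma_{tI}.
\end{equation}
We estimate $\Theta_n$ by moving the inputs. If $L_nw=0$ and $\ell_nw=1$, then replacing each $\xi_i$ by $\xi_i+w_iz$ adds $z$ to $X_n$ and leaves $Y_n$ unchanged.

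Let $\rho_n$ be the expected mass of the absolutely continuous part of the law of $X_n$ given $Y_n$.

\begin{lemma}\label{lem:smooth}
Let $l\ge0$ and $b>0$, and put $\omega^*=(\omega_{l+2},\omega_{l+3},\dots)$. Suppose that
\[
\omega_{l+1}=0,\qquad B(\overline{\omega^*})\le b,\qquad \rho_l^2>1-2^{-b-1}.
\]
Then there are $C<\infty$ and $\varepsilon_n\to0$ such that
\begin{equation}\label{eq:mod}
\Theta_n(z)\le C|z|+\varepsilon_n\qquad\text{for all }n\text{ and }z .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: splitting off a smooth component.} This device is standard in limit theorems for total variation; see \cite{BC}. Let $f_y$ be a jointly measurable density of the absolutely continuous part of the law of $X_l$ given $Y_l=y$. The law of $X_{l+1}$ given $Y_{l+1}=(y,y')$ dominates the convolution $g$ of suitable dilates of $f_y\wedge M$ and $f_{y'}\wedge M$. This function is continuous, and its expected mass tends to $\rho_l^2$ as $M\to\infty$.

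Put $g_r(x)=\inf_{|z|\le r}g(x+z)$, which increases to $g(x)$ as $r\downarrow0$. Fix $M$ and $r$ such that $\E\int g_r\ge1-2^{-b-1}$. Let $\chi$ be a smooth nonnegative function, supported in the ball of radius $r$, with $\int\chi^2=1$. Then $g_r*\chi^2\le g$. So we can represent
\[
X_{l+1}=Z+\iota U,\qquad\iota\in\{0,1\},\qquad\P(\iota=0)\le2^{-b-1},
\]
where $U$ has density $\chi^2$ and is independent of $(Z,\iota,Y_{l+1})$. For the rest of the proof, take $(X_{l+1},Y_{l+1})$ as the source and $\omega^*$ as the path.

\emph{Step 2: a short direction on the smooth inputs.} Let $S=\{i\le N:\iota_i=1\}$. Let $E_n$ be the event that $S$ contains a member of $\cA_n$. By Lemma \ref{lem:comb}(1) and (4),
\[
\P(E_n^c)\le|\cD_n|\,(2^{-b-1})^{2^{n-j_n}}\le\varepsilon_n:=2^{-2^{n-j_n}} .
\]
On $E_n$, define
\[
J_n=\min\{|w|^2:\ w\text{ is supported on }S,\ L_nw=0,\ \ell_nw=1\},
\]
and put $J_n=0$ otherwise. By Lemma \ref{lem:comb}(3), $J_n\le\Lambda^{2n}$.

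Suppose that $E_n$ and its copy $E_n'$ both occur, with minimizers $w,w'$. If $\omega_{n+1}=0$, then $(\lambda w,\kappa w')$ is admissible at time $n+1$. If $\omega_{n+1}=1$, then $(\kappa w,-\lambda w')$ is admissible. In either case $J_{n+1}$ is at most a fixed convex combination of $J_n$ and $J_n'$. Therefore
\[
\E J_{n+1}\le\E J_n+2\varepsilon_n\Lambda^{2n+2}.
\]
The last terms are summable, by \eqref{eq:growth} for the complementary path. So $\sup_n\E J_n<\infty$.

\emph{Step 3: moving the inputs.} Condition on all the $(Z_i,\iota_i,\zeta_i)$. On $E_n$, translate each $U_i$ by $w_iz$, where $w$ is the minimizer. For one input, the Hellinger distance between the two laws is
\[
\|\chi(\cdot-w_iz)-\chi\|_2\le|w_i|\,|z|\,\|\nabla\chi\|_2 .
\]
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates $\TV$. Hence $\Theta_n(z)\le\varepsilon_n+|z|\,\|\nabla\chi\|_2\,\E\sqrt{J_n}$.
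\end{proof}

\begin{proposition}\label{prop:tv}
If $B(\omega)<\infty$ and \eqref{eq:mod} holds, then the CCLT holds along $\omega$ in total variation, and $V\succ0$.
\end{proposition}

\begin{proof}
Take $m_n$ and $V$ from the Key Lemma, and put $d_n=\E\,\TV(\mu_n,\gamma_V)$. We show that every sequence of times tending to infinity has a subsequence along which $d_n\to0$.

The path has infinitely many ones. Let $p<q\le n$ be the positions of the last two up to time $n$. After passing to a subsequence, each of $n-q$ and $q-p$ is constant or tends to infinity. Define $n_0$ as follows.
\begin{itemize}
\item If $n-q\to\infty$, put $n_0=n$.
\item If $n-q$ is constant and $q-p\to\infty$, put $n_0=q-1$.
\item If both are constant, put $n_0=p-1$.
\end{itemize}
In every case $n-n_0$ is constant. The times $n_0$ form a Gaussian sequence, by Lemma \ref{lem:zeros} in the first two cases and by Lemma \ref{lem:ones} in the third.

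From \eqref{eq:smooth}, \eqref{eq:Theta} and \eqref{eq:mod},
\[
\limsup\E\,\TV(\mu_{n_0},\gamma_{V+tI})\le C\sqrt{dt}\qquad(t>0).
\]
In particular, $\TV(\gamma_{V+tI},\gamma_{V+4tI})\to0$ as $t\to0$. This is false for singular $V$, as projection onto its kernel shows. So $V\succ0$, and letting $t\to0$ gives $d_{n_0}\to0$.

It remains to move forward by a fixed number of steps. The law of $(X_l-m_l,Y_l)$ is within $d_l$ of the product of $\gamma_V$ and the law of $Y_l$. Also, $\gamma_V\otimes\gamma_V$ is invariant under $(x,x')\mapsto(x\circ_0x',x\circ_1x')$. Put $\tilde m=m_l\circ_{\omega_{l+1}}m_l'$. Then the law of $(X_{l+1}-\tilde m,Y_{l+1})$ is within $2d_l$ of a product law with first factor $\gamma_V$. It is therefore within $4d_l$ of the product of $\gamma_V$ and the law of $Y_{l+1}$.

Assertions 1 and 3 of the Key Lemma give $m_{l+1}-\tilde m\to0$ in probability. Since $V\succ0$, it follows that $d_l\to0$ along a sequence implies $d_{l+1}\to0$ along it. Repeating this $n-n_0$ times completes the proof.
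\end{proof}

\subsection{Proof of the Main Theorem}

\emph{Part 1.} Fix an integer $b$ and take the functions of the Key Lemma. Fix $u\in\mathbb Q^d$ and a rational $\varepsilon>0$. The number $\Gamma_n(u)$ in \eqref{eq:cf} is defined for every path and depends only on $\omega_1,\dots,\omega_n$. Apply L\'evy's conditional Borel--Cantelli lemma twice. It shows that almost surely, if $\Gamma_n(u)>\varepsilon$ for infinitely many $n$, then infinitely many of these $n$ also satisfy $\omega_{n+1}=\omega_{n+2}=1$.

On $\{B(\omega)\le b\}$, Lemma \ref{lem:ones} rules this out. So, almost surely on this set, $\Gamma_n(u)\to0$ for all rational $u$. Since $e_n$ is bounded in $L^2$, the same holds for all $u$. The whole sequence of times is thus Gaussian, and \eqref{eq:weak} follows. The sets $\{B(\omega)\le b\}$ together cover almost every path.

\emph{Sufficiency in parts 2 and 3.} If $B(\omega)<\infty$, tightness follows from assertions 1 and 2 of the Key Lemma.

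Suppose also that $B(\bar\omega)<\infty$ and that the source has a density. Then $\rho_l=1$ for all $l$, because $(L_l\xi,\ell_l\xi)$ has a density given the side information. The path contains a zero, and every shift of $\bar\omega$ has finite $B$. So Lemma \ref{lem:smooth} applies at the first zero, and Proposition \ref{prop:tv} gives \eqref{eq:tv} with $V\succ0$.

\emph{Necessity of $B(\omega)<\infty$.} Let $p_n(x)$ be the probability that a random subset of $[N]$, containing each point independently with probability $x$, contains a member of $\cA_n$. This is the erasure recursion of \cite{Ari09}:
\begin{equation}\label{eq:bec}
p_0=x,\qquad p_{n+1}=\begin{cases}p_n(2-p_n),&\omega_{n+1}=0,\\p_n^2,&\omega_{n+1}=1.\end{cases}
\end{equation}
Suppose $B(\omega)=\infty$. We claim that $\sup_np_n(x)=1$ for every $x>0$. Otherwise $p_n\le1-\varepsilon$ for some $\varepsilon>0$ and all $n$, and then
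\[
0\ge2^{-j_n}\log p_n\ge\log x+\log(1+\varepsilon)\sum_{l\le n,\ \omega_l=0}2^{-j_l}.
\]
The digits one contribute at most $1$ to $B(\omega)$, so the right side tends to infinity. This contradiction proves the claim.

Choose $n_r$ with $p_{n_r}(2^{-r})\ge1-1/r$. Take no side information, and let $X$ have the law
\[
\sum_{r\ge1}2^{-r}\gamma_{s_r^2I},\qquad s_r=r\Lambda^{n_r}.
\]
Condition on the component from which each input is drawn. With probability at least $1-1/r$, the inputs drawn from component $r$ include a member of $\cA_{n_r}$. Moving these inputs along the vector $w$ of Lemma \ref{lem:comb}(3) gives
\[
\Theta_{n_r}(z)\le\frac1r+\frac{|z|\Lambda^{n_r}}{s_r}=\frac{1+|z|}r .
\]
For any centring, the law of $X_{n_r}-m_{n_r}$ is therefore asymptotically invariant under each fixed translation. The mass it gives to any fixed ball tends to zero, so the sequence is not tight. This source has a density, so the example applies to both part 2 and part 3.

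\emph{Necessity of $B(\bar\omega)<\infty$ in part 3.} Suppose $B(\bar\omega)=\infty$. By the claim for $\bar\omega$, there are times $n_r\to\infty$ such that a random set of density $2^{-r}$ contains a member of $\cD_{n_r}$ with probability at least $1-1/r$. With probability $2^{-r}$, let $X$ be uniform on the centred ball of radius
\[
\big(r\,|\cD_{n_r}|\,\Lambda^{n_r}\big)^{-1}.
\]
By Lemma \ref{lem:comb}(2), with probability at least $1-1/r$ the vector $X_{n_r}$ lies within $(r|\cD_{n_r}|)^{-1}$ of one of $|\cD_{n_r}|$ points determined by $Y_{n_r}$. The union of these balls has volume $O(1/r)$. So \eqref{eq:tv} fails for every $V\succ0$. It also fails for singular $V$, because the $\mu_n$ have densities. \qed

\section{Entropic Conditional Central Limit Theorem without Moments}\label{sec:ent}

In this section $h(\cdot\mid\cdot)$ is the usual, averaged, conditional differential entropy, and $H$ is discrete entropy. Integer parts are taken coordinatewise. Put
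\[
h_n(\omega)=h(X_n\mid Y_n),\qquad g(V)=\tfrac12\log\det(2\pi eV).
\]

\begin{theorem}\label{thm:ent}
Let $X$ have a density $f$ with $\int f|\log f|<\infty$, and let there be no side information.
\begin{enumerate}
\item If $H(\lfloor X\rfloor)<\infty$, then $h_n\to g(V)$ almost surely and in $L^1(\P_\Omega)$. In particular, $h(X)=\E_\Omega\,g(V)$.
\item If $H(\lfloor X\rfloor)=\infty$, then $h_1=+\infty$ on $\{\omega_1=0\}$.
\item If $\E|X|^2<\infty$, then along almost every path one can take $m_n=\E[X_n\mid Y_n]$, and $\E\KL(\mu_n\|\gamma_V)\to0$.
\end{enumerate}
\end{theorem}

Thus the entropy martingale is uniformly integrable as soon as its first step is finite. The condition in part 1 holds whenever $\E\log(1+|X|)<\infty$. Part 3 gives the convergence in relative entropy of \cite[Section 6]{MYYZ} without a Gaussian component or a fourth moment.

Below, $G$ is a standard Gaussian vector independent of the source.

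\begin{lemma}\label{lem:mono}
For any source, the following hold along almost every path.
\begin{enumerate}
\item Enlarging the side information does not increase $V$ in the order $\preceq$.
\item For fixed $t>0$, the limit covariance $V^t$ of $(X+\sqrt tG,Y)$ satisfies $V^t\succeq V+tI$.
\item If $\E|X|^2<\infty$, one can take $m_n=\E[X_n\mid Y_n]$ in \eqref{eq:weak}, and $\Cov(X_n\mid Y_n)\to V$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality, further conditioning can only increase the expectation in \eqref{eq:V}. This proves assertion 1. For assertion 2, condition on the earlier outputs of the source and of the noise separately. The conditional characteristic function then factors, and the noise contributes $e^{-t|u|^2/2}$.

For assertion 3, split $X-\E X$ into a bounded centred part and a part that is small in $L^2$. Then $\Pi_nX_n$ is the sum of a term bounded in $L^4$ and a term small in $L^2$, uniformly in $n$. So $|\Pi_nX_n|^2$ is uniformly integrable. The laws $\mu_n$ in \eqref{eq:weak} converge weakly in probability, and their covariances are bounded in probability. Hence their means tend to zero in probability, and we may centre at $\E[X_n\mid Y_n]$. Uniform integrability gives the convergence of the covariances.
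\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
\emph{Part 1.} The integer part of a linear image of $\xi$ is determined by $\lfloor\xi\rfloor$ up to boundedly many choices. So all the entropies below are bounded above, and the chain rule applies. By orthogonality, the two possible values of $h_{n+1}$ sum to $2h_n$. Thus $h_n$ is a finite martingale with mean $h(X)$.

Let $Q=\lfloor X\rfloor\mathbf 1_{\{|\lfloor X\rfloor|>R\}}$. Then $X-Q$ is bounded, and $H(Q)\to0$ as $R\to\infty$. Let $h_n^Q$ and $V^Q$ belong to the source $(X-Q,Q)$. They are the same as for $(X,Q)$. Let $h_n^t$ and $V^t$ belong to $X+\sqrt tG$. Both entropy sequences are martingales, and
\begin{equation}\label{eq:sand}
h_n^Q\le h_n\le h_n^t,\qquad h_n^Q\le g(\Cov(X-Q)),\qquad h_n^t\ge g(tI).
\end{equation}
The mean of $h_n^t-h_n^Q$ does not depend on $n$. It equals
\[
\Delta:=h(X+\sqrt tG)-h(X\mid Q)\le H(Q)+h(X-Q+\sqrt tG\mid Q)-h(X-Q\mid Q).
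\]
Lower semicontinuity of relative entropy, together with convergence of second moments, gives $\limsup_{t\to0}\Delta\le H(Q)$. So $\Delta$ can be made arbitrarily small.

By \eqref{eq:sand}, $h_n$ is within $\Delta$ in $L^1(\P_\Omega)$ of a uniformly bounded sequence. Hence $h_n$ is uniformly integrable, and it converges almost surely and in $L^1$ to some $h_\infty$. The other two martingales are bounded on one side, so they have almost sure limits $h^Q_\infty$ and $h^t_\infty$.

Gaussian laws maximize entropy for a given covariance. By Lemma \ref{lem:mono},
\[
h^Q_\infty\le g(V^Q)\le g(V).
\]
The conditional densities $\mu_n^t$ of the smoothed source are bounded by $M=(2\pi t)^{-d/2}$. They converge in total variation by Theorem \ref{thm:main}(3). Fatou's lemma for the nonnegative functions $\mu_n^t\log(M/\mu_n^t)$ gives
\[
h^t_\infty\ge g(V^t)\ge g(V).
\]
Thus $h_\infty$ and $g(V)$ both lie in $[h^Q_\infty,h^t_\infty]$. By Fatou's lemma, the mean length of this interval is at most $\Delta$. Letting $\Delta\to0$ gives $h_\infty=g(V)$.

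\emph{Part 2.} Let $W=X\circ_0X'$, and choose $R$ so that $E=\{|X'|\le R\}$ has positive probability. On $E$, the vector $W$ determines $\lfloor X\rfloor$ up to boundedly many choices. So $I(X;W\mid\mathbf 1_E)=\infty$. Removing the conditioning costs at most $\log2$. Hence $h(W)=h(\kappa X')+I(X;W)=\infty$.

\emph{Part 3.} A finite second moment implies $H(\lfloor X\rfloor)<\infty$. With $m_n=\E[X_n\mid Y_n]$, we have
\[
\E\KL(\mu_n\|\gamma_V)=g(V)-h_n+\tfrac12\operatorname{tr}\big(V^{-1}\E\Cov(X_n\mid Y_n)-I\big).
\]
This tends to zero by part 1 and Lemma \ref{lem:mono}(3).
\end{proof}

\begin{remark}
Heavy tails remain visible in the dependence of $V$ on the path. Let $X$ be standard Cauchy and $\lambda=1/\sqrt2$. Then $X\circ_0X'$ has the law of $\sqrt2X$, so $V(0\omega)=2V(\omega)$. Since $0<V<\infty$ almost surely, this forces $\E_\Omega V=\infty$. On the other hand, $h(X)=\log4\pi$, so Theorem \ref{thm:ent} gives $\E_\Omega\log V=\log(8\pi/e)$.
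\end{remark}

\section{Hadamard Compression for General Input}\label{sec:comp}

In this section there is no side information, and $\eta_1,\dots,\eta_N$ is the transform of $N=2^n$ independent copies of $X$.

\subsection{Gaussian innovations}

\begin{corollary}\label{cor:inn}
Let $X$ have any density on $\R^d$. For each $n$ there are functions $m_{n,k}$, deterministic matrices $K_{n,k}\succ0$ and, on an enlarged probability space, standard Gaussian vectors $G_1,\dots,G_N$ with the following properties.
\begin{enumerate}
\item Each $G_k$ is independent of $(\eta_{1:k-1},G_{1:k-1})$.
\item $\E\,\#\big\{k:\ \eta_k\ne m_{n,k}(\eta_{1:k-1})+K_{n,k}^{1/2}G_k\big\}=o(N)$.
\item The empirical distribution of $K_{n,1},\dots,K_{n,N}$ converges weakly to the law of $V$ under $\P_\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\varepsilon_{n,k}$ be the expected total variation distance between the law of $\eta_k$ given $\eta_{1:k-1}$ and the Gaussian law with mean $m_{n,k}(\eta_{1:k-1})$ and covariance $K_{n,k}$. Choose $m_{n,k}$ and $K_{n,k}$ so that $\varepsilon_{n,k}$ is within $1/N$ of its infimum.

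By Theorem \ref{thm:main}(3), $\varepsilon_{n,k(n,\omega)}\to0$ for almost every $\omega$. The triangle inequality then forces $K_{n,k(n,\omega)}\to V(\omega)$. The index $k(n,\omega)$ is uniform on $[N]$. This proves property 3 and shows that $\sum_k\varepsilon_{n,k}=o(N)$.

Generate $G_k$ from $\eta_{1:k}$ and fresh randomness, using a maximal coupling of the two laws given $\eta_{1:k-1}$. Given $\eta_{1:k-1}$, the vector $\eta_k$ is independent of $G_{1:k-1}$, so property 1 holds. The $k$th coupling fails with probability $\varepsilon_{n,k}$, which gives property 2.
\end{proof}

The explanation of Hadamard compression in \cite{MYYZ} rests on two facts. Most prediction errors are nearly Gaussian, and their variances can be fixed before the signal is seen. Corollary \ref{cor:inn} shows that both facts hold, in the sense of total variation, for every input with a density.

\subsection{The proportion of nondegenerate limits}

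For scalar $X$, the lower information dimension is
\[
\underline d(X)=\liminf_{m\to\infty}\frac{H(\lfloor mX\rfloor)}{\log m}.
\]
We use the following theorem of R\'enyi \cite{Ren}; see also \cite{WV}. If $H(\lfloor X\rfloor)<\infty$ and the law of $X$ has no singular continuous part, then the limit exists and equals the mass of the absolutely continuous part.

\begin{theorem}\label{thm:dim}
Let $X$ be a real random variable whose absolutely continuous part has mass $\rho$.
\begin{enumerate}
\item The CCLT holds in total variation, with $V>0$, on a set of paths of probability at least $\rho$.
\item If $H(\lfloor X\rfloor)<\infty$, then $\P_\Omega(V>0)\le\underline d(X)$.
\end{enumerate}
In particular, let $X$ be a discrete--continuous mixture with $H(\lfloor X\rfloor)<\infty$. Then the paths with a nondegenerate Gaussian limit have probability exactly $\rho$. Along almost every other path, $X_n-m_n(Y_n)\to0$ in probability.
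\end{theorem}

\begin{proof}
Label each input according to whether it is drawn from the absolutely continuous part. With probability $p_n(\rho)$, the inputs so drawn include a member of $\cA_n$. Move them as in Lemma \ref{lem:comb}(3). Continuity of translation in $L^1$ gives
\[
\limsup_{z\to0}\Theta_n(z)\le1-p_n(\rho).
\]
The singular mass of a law $\mu$ is at most $\TV(\mu,\mu*\gamma_t)$. Letting $t\to0$ in \eqref{eq:Theta} therefore gives $\rho_n\ge p_n(\rho)$.

By \eqref{eq:bec}, $p_n(\rho)$ is a bounded martingale with increments $\pm p_n(1-p_n)$. Its limit is $0$ or $1$, and it is $1$ with probability $\rho$. Since $\E_\Omega B=3$, the ergodic theorem shows that almost every path has infinitely many $l$ with
\[
\omega_{l+1}=0,\qquad B\big(\overline{(\omega_{l+2},\omega_{l+3},\dots)}\big)\le6 .
\]
If $p_n(\rho)\to1$, one of these $l$ satisfies $\rho_l^2>1-2^{-7}$. Lemma \ref{lem:smooth} and Proposition \ref{prop:tv} now prove part 1.

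For part 2, apply Theorem \ref{thm:ent}(1) to $X+G/m$. Given $\lfloor mX\rfloor$, this variable has variance at most $2/m^2$. With Lemma \ref{lem:mono}(2), we obtain
\[
\E_\Omega\,g(V+m^{-2})\le h(X+G/m)\le H(\lfloor mX\rfloor)+g(2m^{-2}).
\]
Hence
\[
\tfrac12\E_\Omega\log(1+m^2V)\le H(\lfloor mX\rfloor)+\tfrac12\log2 .
\]
Divide by $\log m$ and apply Fatou's lemma. The final assertions follow from R\'enyi's theorem and Theorem \ref{thm:main}(1).
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:comb}}\label{app}

All four assertions are clear for $n=0$. We pass from $n$ to $n+1$.

1. Let $\omega_{n+1}=0$. If $S$ contains no member of $\cA_{n+1}$, then neither half of $S$ contains a member of $\cA_n$. So each half of the complement contains a member of $\cD_n$, and their union belongs to $\cD_{n+1}$.

Let $\omega_{n+1}=1$. If $S$ contains no member of $\cA_{n+1}$, then at least one half of $S$ contains no member of $\cA_n$. That half of the complement contains a member of $\cD_n$, which belongs to $\cD_{n+1}$.

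2. Let $y,y'$ be the values of $\ell_n$ on the two halves of $x$. If $\omega_{n+1}=0$, combine their representations with weights $\lambda$ and $\kappa$. The bound on the coefficients is multiplied by $\lambda+\kappa\le\Lambda$.

If $\omega_{n+1}=1$, then $s=\lambda y+\kappa y'$ is an entry of $L_{n+1}x$, and
\[
\kappa y-\lambda y'=\frac{y-\lambda s}{\kappa}=\frac{\kappa s-y'}{\lambda}.
\]
Use the expression that involves the half containing $D$. The bound is multiplied by at most $\Lambda$.

3. If $\omega_{n+1}=0$, take $(w/\lambda,0)$ or $(0,w/\kappa)$, according to the half containing $A$. If $\omega_{n+1}=1$, take $(\kappa w,-\lambda w')$, where $w,w'$ belong to the two halves of $A$. The new entry of $L_{n+1}$ is then $\lambda\kappa-\kappa\lambda=0$, and the value of $\ell_{n+1}$ is $\kappa^2+\lambda^2=1$. The norm bound holds in both cases.

4. A zero doubles $|\cA_n|$ and preserves the size of the members. A one squares $|\cA_n|$ and doubles their size. So the size is $2^{j_n}$, and
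\[
2^{-j_n}\log_2|\cA_n|=\sum_{l\le n,\ \omega_l=0}2^{-j_l}\le B(\omega).
\]
The statement about $\cD_n$ is immediate from the definition. \qed

\end{document}
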